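\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\out}{\mathrm{out}}

\begin{document}

\title{Sparsity Thresholds for Coalition Resilient Optima in Unweighted Max $k$-Cut Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the unweighted \emph{max $k$-cut game}, each node of a graph picks one of $k$ colors and wants to disagree with as many neighbors as possible. A coalition \emph{blocks} a coloring if its members can all change color and all gain, and a coloring that is not blocked is a \emph{strong equilibrium} (SE). Optimal colorings were recently shown not to be SE in general. We ask how dense a coalition, and the graph around it, must be for an optimal coloring to be blocked.

We first prove that a coalition blocking an optimal coloring induces a subgraph of average degree at least $5$, and that $5$ is attained for every $k\ge3$. For $k\ge 3$, the least size of such a coalition over all graphs of girth at least $\rho$ is $2^{\Theta(\rho)}$; the previous lower bound was linear. We then consider the maximum degree $\Delta$. Every optimal coloring is an SE if $\Delta\le 2k+1$, and this fails at $\Delta=2k+2$ for every $k\ge3$. Finally, if $\Delta\le 3k-1$, then some optimal coloring is an SE and improvements by minimal coalitions converge, whereas for every $k\ge34$ there is a graph with $\Delta=3k+49$ in which no optimal coloring is an SE.
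\end{abstract}

\section{Introduction}

The players of the \emph{max $k$-cut game} are the nodes of an undirected graph, and their strategies are the colors $1,\dots,k$. All graphs in this paper are simple and unweighted, so the utility of a player is its number of differently colored neighbors. One may think of transmitters choosing channels, with an edge between any two that can interfere. A coloring is \emph{optimal} if it maximizes the total utility, that is, the size of the cut.

No single player gains by leaving an optimal coloring, but a group might. A coloring is a \emph{strong equilibrium} (SE) \cite{A} if no coalition has a deviation that strictly benefits all its members. It is a \emph{$q$-SE} if this holds for coalitions of at most $q$ players.

Carosi, Fioravanti, Gual\`a and Monaco \cite{CFGM} proved that optimal colorings are $5$-SE and that they resist coalitions inducing cliques or forests. They also proved that optimal colorings are $(2\rho-3)$-SE in graphs of girth $\rho$, and SE when the maximum degree $\Delta$ is at most $2k-1$. They conjectured that optimal colorings are always SE. Garuglieri et al.\ \cite{GMMPR} improved $5$-SE to $7$-SE, but Gogoi \cite{G} refuted the conjecture for every $k\ge3$.

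Several of the positive results in \cite{CFGM} have a common feature: forests, five-node graphs and small subgraphs of graphs with large girth all have few edges per node. This suggests measuring a coalition by its density instead of its size or diameter. \emph{How dense must a coalition, and the graph around it, be in order to block an optimal coloring?}

\smallskip
\noindent{\bf Our results.}
In Section~\ref{sec:density} we show that, for the coalition, the answer is average degree exactly $5$. The players who change color in a profitable deviation from an optimal coloring always induce a subgraph of average degree at least $5$ (Theorem~\ref{thm:five}). They can induce the icosahedron if $k\ge4$, and the snub cube if $k\ge3$ (Theorem~\ref{thm:ico}). Both graphs are $5$-regular.

In Section~\ref{sec:sparse} we turn to the two special cases studied in \cite{CFGM}. In graphs of girth $\rho$, optimal colorings are $2^{\rho-1}$-SE, and for $k\ge3$ the exponent is optimal up to a constant factor (Theorem~\ref{thm:girth}). Every optimal coloring is an SE if $\Delta\le2k+1$, and for each $k\ge3$ this is the exact threshold (Theorem~\ref{thm:all}). If we are allowed to choose the optimal coloring, we can go much further. For $\Delta\le3k-1$, some optimal coloring is an SE, and every sequence of improvements by minimal coalitions has polynomial length (Theorem~\ref{thm:some}). To our knowledge, $\Delta\le2k-1$ was the best degree condition known to guarantee an SE for $k\ge 3$; see \cite[Table~1]{G}.

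In Section~\ref{sec:none} we prove that the bound $3k-1$ for an optimal SE is tight up to an additive constant when $k\ge34$. There is then a graph with $\Delta=3k+49$ in which every optimal coloring is blocked (Theorem~\ref{thm:none}). In particular, an optimal SE need not exist, a question raised in \cite{G}.

Three longer proofs are given in the appendix.

\smallskip
\noindent{\bf Further related work.}
Nash equilibria of the game are studied in \cite{KPR}. Gourv\`es and Monnot \cite{GM09,GM10} initiated the study of its strong equilibria. They showed that optimal colorings are SE for $k=2$, and that with weights and $k\ge3$ they need not be $4$-SE. Sparsity also yields coalitional stability in related coloring games; see \cite{Apt,DMC}.

Proofs of the conjecture of \cite{CFGM} were announced in \cite{MMPR,PRM}. The statement is contradicted both by \cite{G} and by Theorem~\ref{thm:ico}. In the example of \cite{G}, the coalition has average degree $6.5$ and the graph has maximum degree at least $25(k-1)$. Average degree $5$ also occurs in \cite[Corollary~12]{G}, but that result bounds the conflicts left after a deviation from a Nash equilibrium and does not rule out the deviation.

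Some of our tools have antecedents. The case $S=C$ of Lemma~\ref{lem:sub} is \cite[Lemma~1]{GMMPR}, and our arcs are a variant of the dependency digraph that \cite{CFGM} uses for forests. Color-dependent payoffs appear in \cite{CM}, and \cite{G} simulates them with a complete multipartite ``anchor'' graph. Lemma~\ref{lem:real} provides anchors of small degree or large girth, built from standard equality gadgets. The example of large girth uses the deletion method of Erd\H{o}s \cite{E}.

\section{Preliminaries}

Let $G=(V,E)$ have $n$ nodes, $m$ edges and maximum degree $\Delta$, and let $k\ge2$. We write $G(C)$ for the subgraph induced by $C\subseteq V$. In a coloring $\sigma$, the \emph{cost} $c_v(\sigma)$ of $v$ is its number of neighbors of color $\sigma(v)$, and $M(\sigma)$ is the number of monochromatic edges. Players minimize their costs, and $\sigma$ is optimal if and only if it minimizes $M$.

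When one player moves, $M$ and the cost of that player change by the same amount. Hence nobody can improve alone in an optimal coloring. A player $v$ that cannot improve alone has at least $c_v(\sigma)$ neighbors of every color, so $c_v(\sigma)\le\lfloor\Delta/k\rfloor$.

A \emph{strong improvement} of a nonempty coalition $C$ from $\sigma$ is a coloring $\sigma'$ that differs from $\sigma$ exactly on $C$ and satisfies $c_v(\sigma')<c_v(\sigma)$ for all $v\in C$. We then say that $C$ \emph{blocks} $\sigma$. Requiring all members to move does not affect the notions of SE and $q$-SE, since a member that keeps its color can be left out. A blocking coalition is \emph{minimal} if no proper subset of it blocks $\sigma$.

Fix a strong improvement $\sigma'$ of $C$ from $\sigma$. We call $\sigma(v)$ the \emph{home} and $\sigma'(v)$ the \emph{target} of $v\in C$. An edge $\{u,v\}$ of $G(C)$ carries the \emph{arc} $u\to v$ if the target of $u$ is the home of $v$. It is \emph{released} if $u$ and $v$ have the same home and different targets. Released edges carry no arcs. For $S\subseteq C$, let $r(S)$ be the number of released edges inside $S$, and let $\out(S)$ be the number of arcs from $S$ to $C\setminus S$. Let $\sigma^S$ be obtained from $\sigma$ by moving only the players of $S$ to their targets.

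\begin{lemma}\label{lem:sub}
For every $S\subseteq C$ we have $M(\sigma)-M(\sigma^S)\ge|S|-\out(S)-r(S)$. Equality holds if every member of $C$ gains exactly $1$ and adjacent members have different targets. In particular, if $\sigma$ is optimal, then
\begin{equation}\label{eq:key}
|S|\le\out(S)+r(S)\qquad\text{for all }S\subseteq C.
\end{equation}
\end{lemma}

\begin{proof}
Let $v\in S$. A neighbor of $v$ that has color $\sigma'(v)$ in $\sigma^S$ but not in $\sigma'$ is the head of an arc from $v$ to $C\setminus S$. Since $c_v(\sigma)-c_v(\sigma')\ge1$, we get
\[
\sum_{v\in S}\bigl(c_v(\sigma)-c_v(\sigma^S)\bigr)\ge|S|-\out(S).
\]
The sum counts the change on an edge leaving $S$ once, and on an edge inside $S$ twice. It therefore equals $M(\sigma)-M(\sigma^S)$ plus the decrease in the number of monochromatic edges inside $S$. That decrease is at most $r(S)$. Under the two extra hypotheses, each of these estimates is an equality. \qed
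\end{proof}

Our examples are easier to describe as \emph{games with penalties}. Such a game $(H,F)$ consists of a graph $H$ and integers $F_v(j)\ge0$, and player $v$ pays an extra cost $F_v(j)$ for using color $j$. A coloring $\tau$ is optimal if it minimizes
\[
M_F(\tau)=M(\tau)+\sum_v F_v(\tau(v)).
\]
Lemma~\ref{lem:sub} holds for $M_F$ with the same proof. The \emph{load} of $v$ is $\deg_H(v)+\sum_jF_v(j)$.

Suppose that $H$ is an induced subgraph of $G$. A coloring of $G$ is \emph{faithful} if each node $v$ of $H$ has exactly $F_v(j)$ neighbors of color $j$ outside $H$, for every $j$. We say that $G$ \emph{realizes} $(H,F)$ if:
\begin{enumerate}
\item[(i)] every optimal coloring of $(H,F)$ extends to a faithful optimal coloring of $G$;
\item[(ii)] every optimal coloring of $G$ is such an extension, up to renaming the colors.
\end{enumerate}
A coalition that blocks a coloring of $(H,F)$ also blocks all its faithful extensions. The next lemma is proved in the appendix.

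\begin{lemma}\label{lem:real}
Let $(H,F)$ be a game with penalties and $k\ge3$ colors.
\begin{enumerate}
\item[(a)] It is realized by a graph in which each node of $H$ has degree equal to its load and all other nodes have degree at most $2k-1$.
\item[(b)] If $H$ has girth at least $\rho$, it is realized by a graph of girth at least $\rho$.
\end{enumerate}
\end{lemma}

\section{The density of a blocking coalition}\label{sec:density}

In this section we determine the least average degree of a coalition that blocks an optimal coloring. Inequality \eqref{eq:key} for $S=C$ gives $|C|$ released edges. We find another $3|C|/2$ edges by applying it to subsets that contain no released edge.

Call an edge \emph{single} or \emph{double} if it carries one or two arcs, respectively. A \emph{cluster} is a connected component, possibly a singleton, of the graph on $C$ formed by the double edges. The \emph{pair} of $v$ is the set $\{\sigma(v),\sigma'(v)\}$. An edge carrying an arc is double exactly when its endpoints have the same pair. So all players of a cluster have the same pair, and two of them with the same home have the same target. Consequently
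\begin{equation}\label{eq:cluster}
r(K)=0\quad\text{for every cluster }K.
\end{equation}

\begin{theorem}\label{thm:five}
For any $k$, if $C$ blocks an optimal coloring, then $G(C)$ has at least $5|C|/2$ edges.
\end{theorem}

\begin{proof}
We have $r(C)\ge|C|$, so it suffices to show that at least $3|C|/2$ edges carry arcs.

By \eqref{eq:key}, every member has an outgoing arc. Call a member \emph{light} if it forms a singleton cluster and has exactly one outgoing arc. Call all other clusters \emph{heavy}. There is no arc $u\to v$ between light members, since $S=\{u,v\}$ would have $\out(S)\le1$ and $r(S)=0$. For a heavy cluster $K$, let $L_K$ be the set of light members whose arc ends in $K$. The sets $K\cup L_K$ then partition $C$.

Assign to $K$ the double edges inside $K$ and the single edges whose arc starts in $K\cup L_K$. No edge is assigned twice. Arcs leaving a cluster lie on single edges, so $K$ receives at least
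\[
e_K=(|K|-1)+\out(K)+|L_K|
\]
edges. We show that $e_K\ge\frac32(|K|+|L_K|)$, which completes the proof.

Let $L\subseteq L_K$ consist of players with one common target. We claim that $r(K\cup L)=0$. There is no released edge inside $L$, and none inside $K$ by \eqref{eq:cluster}. A player $u\in L$ has its target in the common pair of $K$. Its home is not in that pair, as otherwise its arc would lie on a double edge. Thus $u$ shares its home with no player of $K$, and the claim follows. Since $\out(K\cup L)\le\out(K)$, inequality \eqref{eq:key} yields
\[
\out(K)\ge|K|+|L|.
\]
There are two cases.
\begin{itemize}
\item $|K|\ge2$. The players of $L_K$ have at most two different targets, so we can choose $|L|\ge|L_K|/2$. Then $e_K\ge2|K|-1+\frac32|L_K|\ge\frac32(|K|+|L_K|)$.
\item $|K|=1$. The players of $L_K$ all have the same target, so $\out(K)\ge1+|L_K|$. Also $\out(K)\ge2$, because $K$ is heavy. Averaging the two bounds gives $e_K\ge\frac12(3+|L_K|)+|L_K|=\frac32(1+|L_K|)$. \qed
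\end{itemize}
\end{proof}

A graph of average degree at least $5$ has at least six nodes, so Theorem~\ref{thm:five} contains the $5$-SE theorem of \cite{CFGM}. If the graph is planar, Euler's formula gives at least twelve nodes.

\begin{corollary}
If every subgraph of $G$ has average degree less than $5$, then every optimal coloring is an SE. If $G$ is planar, then every optimal coloring is an $11$-SE.
\end{corollary}

We now show that the constant $5$ cannot be increased. The same example will settle the first degree threshold.

\begin{theorem}\label{thm:ico}
For every $k\ge3$ there is a graph with $\Delta=2k+2$ in which an optimal coloring is blocked by a coalition inducing a $5$-regular graph. This can be the snub cube, or the icosahedron if $k\ge4$.
\end{theorem}

\begin{proof}
Let $T$ be the octahedron, or the tetrahedron if $k\ge4$, and let $\chi$ be a proper $k$-coloring of $T$. The nodes of $H$ are the ordered pairs $ab$ of adjacent vertices of $T$. For each such pair, let $c$ be the vertex for which $a,b,c$ is a face in counterclockwise order. Put a triangle in $H$ on the nodes $ab,ba,bc$. We call $ab$ its \emph{apex} and $\{ba,bc\}$ its \emph{base}.

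Every node is the apex of one of these triangles and lies in the base of two. If $abc$ and $abd$ are the two faces on the edge $\{a,b\}$, with $c$ as above, then the neighbors of $ab$ are
\[
ba,\quad bc,\quad ca,\quad ac,\quad ad.
\]
So $H$ is $5$-regular, and only the edges $\{ab,ba\}$ lie in two of the triangles. This is the usual snub construction: it turns the octahedron into the snub cube and the tetrahedron into the icosahedron.

Let $\sigma(ab)=\chi(a)$ and $\sigma'(ab)=\chi(b)$. Give each node penalty $0$ at its home, $1$ at its target, and $2$ at every other color. In $\sigma$, node $ab$ conflicts exactly with $ac$ and $ad$, so its cost is $2$ and $M_F(\sigma)=|V(H)|$. The coloring $\sigma'$ is proper, so in it every cost is $1$. Hence $V(H)$ blocks $\sigma$.

It remains to prove that $\sigma$ is optimal. Let $\tau$ be any coloring. Set $\alpha_v=1$ if $v$ is not at its home in $\tau$, and $\beta_v=1$ if $v$ is at its target; otherwise these values are $0$. The penalty paid by $v$ is $2\alpha_v-\beta_v$. For the triangle with apex $v$ and base $\{x,y\}$, let $\gamma_v$ be the number of its edges that are monochromatic in the color $\sigma'(v)=\sigma(x)=\sigma(y)$, and put
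\[
w_v=\alpha_x+\alpha_y-\beta_v+\gamma_v.
\]
The edge $\{ab,ba\}$ is counted only in color $\chi(b)$ by one of its triangles and only in color $\chi(a)$ by the other. So no edge is counted twice, and $M_F(\tau)\ge\sum_vw_v$.

If $\beta_v=1$, each of $x,y$ is either away from home or in conflict with $v$, so $w_v\ge2-1=1$. If $\beta_v=0$, either one of $x,y$ is away from home or the base is counted in $\gamma_v$, so again $w_v\ge1$. Therefore $M_F(\tau)\ge|V(H)|$.

Every load equals $5+1+2(k-2)=2k+2$, and Lemma~\ref{lem:real}(a) gives the required graph. \qed
\end{proof}

\section{Resilience of optimal colorings in sparse graphs}\label{sec:sparse}

In this section we place the sparsity assumption on the whole graph.

\subsubsection{Large girth}
We use the Moore bound of Alon, Hoory and Linial \cite{AHL}. A graph of average degree at least $d\ge2$ and girth at least $\rho$ has at least $1+d\sum_{i=0}^{\ell-1}(d-1)^i$ nodes if $\rho=2\ell+1$, and at least $2\sum_{i=0}^{\ell-1}(d-1)^i$ nodes if $\rho=2\ell$.

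\begin{theorem}\label{thm:girth}
Let $\rho\ge3$.
\begin{enumerate}
\item[(i)] For any $k$, every optimal coloring of a graph of girth at least $\rho$ is a $2^{\rho-1}$-SE.
\item[(ii)] For every $k\ge3$, some graph of girth at least $\rho$ has an optimal coloring that is blocked by at most $12\cdot800^{\rho}$ players.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:five} and the Moore bound with $d=5$, a coalition blocking an optimal coloring has at least $(5\cdot2^{\rho-1}-2)/3$ members if $\rho$ is odd, and at least $(4\cdot2^{\rho-1}-2)/3$ if $\rho$ is even. Both numbers exceed $2^{\rho-1}$. Part (ii) is proved in the appendix. \qed
\end{proof}

\subsubsection{Bounded degree}
Both of our degree bounds start from the following observation.

\begin{lemma}\label{lem:two}
Let $\sigma'$ be a strong improvement of $C$ from an arbitrary coloring $\sigma$, and suppose that $c_v(\sigma)\le2$ for all $v\in C$. Then $M(\sigma')\le M(\sigma)$. If equality holds, each member has exactly two neighbors of its own color in $\sigma$, and both are in $C$.
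\end{lemma}

\begin{proof}
Each member is incident to at most two released edges, so $r(C)\le|C|$. By Lemma~\ref{lem:sub}, $M(\sigma)-M(\sigma')\ge|C|-r(C)\ge0$. Equality forces two released edges at every member. \qed
\end{proof}

\begin{theorem}\label{thm:all}
If $\Delta\le2k+1$, then every optimal coloring is an SE. For each $k\ge3$, the bound $2k+1$ cannot be replaced by $2k+2$.
\end{theorem}

\begin{proof}
The second statement follows from Theorem~\ref{thm:ico}. For the first, note that all costs in an optimal coloring are at most $2$. Suppose that $C$ blocks an optimal coloring $\sigma$. By Lemma~\ref{lem:two}, each member has cost exactly $2$, and hence at least two neighbors of each color. Since $\Delta\le2k+1$, at most one color appears more than twice in its neighborhood.

We claim that if $x,y\in C$ are adjacent and have different homes, then $\sigma(y)$ appears more than twice around $x$. Otherwise, moving $x$ to $\sigma(y)$ leaves $M$ unchanged. The result is an optimal coloring in which $y$ has cost $3$, which is impossible.

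Now take any arc $u\to v$. By \eqref{eq:key} there is also an arc $v\to w$. By the claim, both $\sigma(u)$ and $\sigma(w)=\sigma'(v)$ appear more than twice around $v$, so they are the same color. Thus every arc lies on a double edge, and any cluster $K$ has $\out(K)=0$. Together with \eqref{eq:cluster}, this contradicts \eqref{eq:key}. \qed
\end{proof}

For $2k+2\le\Delta\le3k-1$ an optimal coloring may be blocked, but by Lemma~\ref{lem:two} the deviation leads to another optimal coloring. We break such ties by looking at cycles. Let $Z(\sigma)$ be the number of nodes that lie on a monochromatic cycle of $\sigma$.

\begin{theorem}\label{thm:some}
If $\Delta\le3k-1$, then every strong improvement by a minimal coalition strictly decreases
\[
\Phi(\sigma)=(n+1)M(\sigma)+Z(\sigma).
\]
Hence some optimal coloring is an SE, and from any coloring, every maximal sequence of such improvements reaches an SE in fewer than $(n+1)(m+1)$ steps.
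\end{theorem}

\begin{proof}
Let a minimal coalition $C$ improve from $\sigma$ to $\sigma'$. If $M$ decreases, so does $\Phi$, and this covers the case $|C|=1$. If $|C|>1$, no member can improve alone, so all members have cost at most $2$. By Lemma~\ref{lem:two}, we may assume that $M(\sigma')=M(\sigma)$ and that every member lies on a monochromatic cycle of $\sigma$. In $\sigma'$ the members have cost at most $1$. So every monochromatic cycle of $\sigma'$ avoids $C$ and was already monochromatic in $\sigma$. It follows that $Z(\sigma')\le Z(\sigma)-|C|$.

Every blocking coalition contains a minimal one, so a minimizer of $\Phi$ is an SE. It is optimal because $0\le Z\le n$. The bound on the number of steps follows from $0\le\Phi<(n+1)(m+1)$. \qed
\end{proof}

\section{Non-existence of an optimal SE at degree $3k+49$}\label{sec:none}

In this section we show that, slightly above degree $3k$, no rule for choosing among optimal colorings can succeed.

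\begin{theorem}\label{thm:none}
For every $k\ge34$ there is a graph with $\Delta=3k+49$ in which no optimal coloring is an SE.
\end{theorem}

The idea is to use a large clique to force two monochromatic copies of $K_4$ into every optimal coloring. Wherever these copies are, their eight players can vacate two colors for the rest of a coalition. We describe a game with penalties.

\smallskip
\noindent\emph{Colors.} There are $24$ \emph{inner} colors $1,\dots,24$, eight \emph{middle} colors, and $f=k-32\ge2$ \emph{free} colors.

\smallskip
\noindent\emph{Players.} There are four kinds:
\begin{itemize}
\item $z_{ij}$, for distinct inner colors $i,j$, with home $i$ and target $j$;
\item $p_i$ and $p_i'$, for $i=1,2,3$, with home $i$ and no prescribed target;
\item $q_j$, for each inner color $j$, with target $j$; each middle color is the home of three of these players;
\item $3f+2$ \emph{floaters}, with no prescribed home or target.
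\end{itemize}
For an inner color $i$, the set $R_i$ of its \emph{residents} consists of the players with home~$i$.

\smallskip
\noindent\emph{Edges.} For $i>3$, join the $23$ players of $R_i$ in a cycle. For $i\le3$, join the $25$ players of $R_i$ in a path with ends $p_i$ and $p_i'$. Join every player with target $j$ to all of $R_j$. Finally, let $X$ consist of the $3f+32$ floaters, $p$-players and $q$-players. Join all pairs in $X$ except nine: the pairs inside $\{p_1,p_2,p_3\}$, the pairs inside $\{p_1',p_2',p_3'\}$, and the pairs $\{p_i,p_i'\}$. These missing pairs form a triangular prism.

\smallskip
\noindent\emph{Penalties.} A floater pays $4$ at inner colors, $2$ at middle colors and $0$ at free colors. Any other player pays $0$ at its home, $1$ at its target if it has one, and $3$ at the remaining inner and middle colors. At free colors, the $z$-players pay $3$, and the $p$-players and $q$-players pay $0$.

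\smallskip
Call a coloring \emph{standard} if all non-floaters are at home, two free colors hold four floaters each, and the other free colors hold three each. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:standard}
Every optimal coloring of this game is standard.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:none}]
Take a standard coloring, and make the following moves simultaneously.
\begin{itemize}
\item All $z$-players and $q$-players go to their targets. Players with the same target are non-adjacent and all residents leave, so their costs drop from $2$ to $1$.
\item The eight floaters in the two crowded free colors go to the eight middle colors, one to each. Their costs drop from $3$ to $2$.
\item The independent sets $\{p_1,p_2,p_3\}$ and $\{p_1',p_2',p_3'\}$ go to the two vacated free colors, one set to each. Their costs drop from $1$ to $0$.
\end{itemize}
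By Lemma~\ref{lem:standard}, every optimal coloring is therefore blocked.

We now compute the loads. A $z$-player has at most $2+25+24$ neighbors and total penalty $3k-5$, so its load is at most $3k+46$. A floater has load $(3f+31)+112=3k+47$. A $q$-player has load $(3f+31)+23+91=3k+49$, and a $p$-player has load $(3f+28)+24+93=3k+49$. Lemma~\ref{lem:real}(a) completes the proof. \qed
\end{proof}

\section{Conclusions and future work}

For unweighted graphs and $k\ge3$, an optimal coloring can first be blocked when the coalition has average degree $5$, and when the graph has maximum degree $2k+2$. An optimal SE exists up to degree $3k-1$, and for $k\ge34$ it can fail to exist at degree $3k+49$.

Several questions remain. The first is to close this additive gap, and to find the right base of the exponential in Theorem~\ref{thm:girth}. Next, Theorem~\ref{thm:none} concerns optimal colorings only, so non-optimal SE may exist well beyond degree $3k$. Theorem~\ref{thm:some} bounds the number of improvements but gives no efficient way to find them, and we do not know whether an SE can be computed in polynomial time when $\Delta\le3k-1$. Finally, in Theorem~\ref{thm:ico} the coalition is planar but the whole graph need not be. Is every optimal $3$-coloring of a planar graph an SE?

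\appendix
\section*{Appendix A: omitted proofs}

\subsection*{Proof of Lemma~\ref{lem:real}}

Let $M^*$ be the minimum of $M_F$, and put $D=M^*+1$. Both constructions use a supply of new nodes for each color $j$, called \emph{$j$-terminals}. Join each node $v$ of $H$ to $F_v(j)$ of the $j$-terminals. For all colors $i<j$, add $D$ edges between $i$-terminals and $j$-terminals. Each terminal is used by at most one of all these edges.

We then attach gadgets that can be properly colored when every $j$-terminal has color $j$. So every coloring $\tau$ of $H$ has a faithful extension with $M_F(\tau)$ monochromatic edges. It then suffices to prove the following: every coloring $\tau$ of $G$ with $M(\tau)\le M^*$ gives color $j$ to all $j$-terminals, after renaming the colors. Indeed, such a coloring is faithful and satisfies $M(\tau)\ge M_F(\tau|_H)\ge M^*$, which yields both (i) and (ii).

\smallskip
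\noindent\emph{Part (a).} For each color $j$, take an auxiliary $2N\times2N$ grid, where $N\ge D$ is at least the number of terminals needed. For each grid edge, create a node of $G$, called a \emph{wire}. For each grid point, create a clique on $k-1$ new nodes and join it completely to the at most four wires at that point. For $s=1,\dots,N$, choose one wire between rows $2s-1$ and $2s$ as a $j$-terminal. Wires have degree at most $2(k-1)+1$, and clique nodes have degree at most $k+2\le2k-1$. Giving color $j$ to the wires and the other colors to each clique is a proper coloring.

Suppose that $M(\tau)\le M^*$. Call a grid point \emph{bad} if some edge incident to its clique is monochromatic, and let $b$ be the number of bad points in all grids. These edge sets are disjoint, so $b\le M^*<N$. At a point that is not bad, all wires have the same color. The grid of color $j$ has a column without bad points, and all wires at the points of this column share one color $\pi(j)$. Any row without bad points meets this column, so the wires at its points also have color $\pi(j)$.

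Call a $j$-terminal \emph{wrong} if its color is not $\pi(j)$. Both rows of a wrong terminal contain a bad point, so there are at most $b/2$ wrong terminals. If $\pi(i)=\pi(j)$ for some $i\ne j$, each of the $D$ edges between their terminals is monochromatic or has a wrong endpoint. Then $M(\tau)\ge b+D-b/2>M^*$, a contradiction. So we may rename the colors to make $\pi$ the identity. Now
\[
M^*\ge M(\tau)\ge b+M_F(\tau|_H)-b/2\ge M^*+b/2.
\]
Hence $b=0$ and no terminal is wrong.

\smallskip
\noindent\emph{Part (b).} By \cite{E}, there is a graph of girth greater than $\rho$ with no proper $k$-coloring. Take an edge-minimal one and delete an edge $\{x,y\}$. The resulting graph $J$ has proper $k$-colorings, and all of them give $x$ and $y$ the same color. Moreover, $x$ and $y$ are at distance at least $\rho$ in $J$.

Create one \emph{hub} for each color $j$. Connect every $j$-terminal to this hub by $D$ copies of $J$, identifying $x$ with the terminal and $y$ with the hub. A cycle contained neither in $H$ nor in one copy must cross a copy from $x$ to $y$, because a terminal has at most one edge outside the copies. So $G$ has girth at least $\rho$.

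If $M(\tau)<D$, each terminal is attached to a properly colored copy, and so has the color of its hub. Two hubs cannot share a color, since this would make $D$ edges monochromatic. \qed

\subsection*{Proof of Theorem~\ref{thm:girth}(ii)}

Let $N=3\cdot800^\rho$. Take $N$ nodes of each of the four (home, target) \emph{types}
\[
(1,2),\quad(2,1),\quad(1,3),\quad(3,1).
\]
In this cyclic order, the target of each type is the home of the next. Join each two nodes with different targets independently with probability $200/N$.

Five pairs of types have different targets. For such a pair, choose $N/3$ nodes of each of the two types. The number of edges between the chosen sets has mean $\mu=200N/9>22N$. By the Chernoff bound, it is at most $\mu/2$ with probability at most $e^{-\mu/8}<e^{-2N}$. There are at most $5\cdot4^N$ choices, and $5\cdot4^Ne^{-2N}<1/2$.

The expected number of cycles shorter than $\rho$ is at most $\sum_{\ell<\rho}800^\ell\le N/3$. So with probability at least $2/3$ there are at most $N$ of them. Fix an outcome with at most $N$ such cycles in which all the choices above give more than $11N$ edges, and delete an edge from each short cycle. We obtain a graph of girth at least $\rho$ with the following property.
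\begin{itemize}
\item[($*$)] For two types with different targets, any $N/3$ nodes of one and any $N/3$ nodes of the other are joined by at least $10N$ edges.
\end{itemize}

Define arcs and released edges from the types. We look for a nonempty set $C$ satisfying \eqref{eq:key}. Start with all $4N$ nodes. As long as some subset $S$ of the current set violates \eqref{eq:key}, with arcs counted inside the current set, remove $S$.

Suppose that this removes all nodes, in sets $S_1,\dots,S_t$. Call an arc \emph{forward} if it goes from $S_i$ to $S_j$ with $i<j$. Adding up the violated inequalities gives
\begin{equation}\label{eq:peel}
\#\{\text{forward arcs}\}+\sum_ir(S_i)<4N.
\end{equation}
For a type $x$, let $a(x)$ be the least $i$ such that $S_1\cup\dots\cup S_i$ has at least $N/3$ nodes of type $x$. Let $b(x)$ be the greatest $i$ such that $S_i\cup\dots\cup S_t$ has at least $N/3$ nodes of type $x$. Then $a(x)\le b(x)$.

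If $y$ follows $x$ in the cyclic order, every edge between the two types carries an arc from type $x$ to type $y$. By ($*$) and \eqref{eq:peel}, it follows that $b(y)\le a(x)$. Going around the cycle, we find that all eight indices equal the same $i$. So $S_i$ contains more than $N/3$ nodes of each type. All edges between types $(1,2)$ and $(1,3)$ are released, hence $r(S_i)\ge10N$. This contradicts \eqref{eq:peel}.

The process therefore stops at a nonempty set $C$ satisfying \eqref{eq:key}. Let $H$ be the subgraph it induces, and let $\sigma$ put every node at home. Let $d_v$ be the number of neighbors of $v$ in $H$ with the same home. Give $v$ penalty $1$ at its home, $d_v$ at its target, and more than $M_F(\sigma)$ at every other color.

Adjacent nodes have different targets. So when all nodes move to their targets, the cost of $v$ falls from $d_v+1$ to $d_v$, and $C$ blocks $\sigma$. Only colorings of the form $\sigma^S$ can be better than $\sigma$, and none of them is, by \eqref{eq:key} and the equality case of Lemma~\ref{lem:sub}. Thus $\sigma$ is optimal. Since $|C|\le4N=12\cdot800^\rho$, Lemma~\ref{lem:real}(b) finishes the proof. \qed

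\subsection*{Proof of Lemma~\ref{lem:standard}}

Let $e_i$ be the number of edges inside $R_i$. Every standard coloring has value
\[
M_0=(3f+6)+24+\sum_ie_i.
\]
Fix any coloring $\tau$, and call a non-floater \emph{away} if it is not at home. For an inner color $i$, let $n_i$ be the number of its residents at home, and let $\lambda_i$ be the number of edges inside $R_i$ with an away endpoint. For a middle color $\nu$, let $h_\nu$ be the number of its $q$-players at home. The \emph{charge} of an away player is $2$ for a $p$-player, and $1+\min\{2,n_j\}$ for a player with target $j$. All charges lie between $1$ and $3$.

\smallskip
\noindent\emph{Step 1: a lower bound for each color.} We count the penalties paid at a color together with its monochromatic edges. Let $d$ be the number of floaters in that color. We write $[P]$ for $1$ if $P$ holds and $0$ otherwise.
\begin{itemize}
\item In an inner color $i$, the residents at home span $e_i-\lambda_i$ edges. A player with target $i$ pays penalty $1$ and has $n_i$ edges to these residents. Any other away player pays $3$. The floaters pay $4d\ge3d$.
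\item In a middle color $\nu$, the players at home span $\binom{h_\nu}2$ edges, and each away player pays $3$. The floaters account for at least $\binom d2+(2+h_\nu)d\ge3d-[h_\nu=0]$.
\item In a free color, each $z$-player pays $3$. Suppose that the color holds $\ell$ players of $X$, of which $t$ are $p$-players. For $t=0,\dots,6$, any $t$ nodes of the prism span at most $0,0,1,3,4,6,9$ of its edges, respectively. As $\ell\ge t$, this is at most $t+\frac12(\ell-3)(\ell-4)$. So the $\ell$ players span at least
\[
\tbinom\ell2-\tfrac12(\ell-3)(\ell-4)-t=3\ell-t-6
\]
edges. This is $3$ for each floater or $q$-player and $2$ for each $p$-player, minus $6$.
\end{itemize}
In every case, an away player accounts for at least its charge. Sum over all colors and use $3(3f+2)-6f=3f+6$. We get
\begin{equation}\label{eq:AB}
M_F(\tau)-M_0\ge\sum_iA_i+\sum_\nu B_\nu,
\end{equation}
where
\begin{align*}
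A_i&=(\text{total charge of the away players with home }i)-\lambda_i,\\
B_\nu&=(\text{total charge of the away players with home }\nu)+\tbinom{h_\nu}2-3-[h_\nu=0].
\end{align*}

\smallskip
\noindent\emph{Step 2: the terms $B_\nu$.} If $h_\nu=3$, then $B_\nu=0$. Otherwise, suppose that the charges in $B_\nu$ are all at least $c$. For $h_\nu=2,1,0$, the value $B_\nu$ is at least $c-2$, $2c-3$, $3c-4$, respectively. Taking $c=1$ shows that $\sum_\nu B_\nu\ge-8$ always holds.

\smallskip
\noindent\emph{Step 3: if some $n_i\le1$, then $\sum_iA_i\ge9$.} Call an inner color $i$ \emph{empty} if $n_i=0$, and let $a$ be the number of empty colors. The \emph{surplus} of an away player is its charge minus $1$. It is zero only if the player has an empty target.

If $i$ is empty, then $A_i$ is the total surplus of $R_i$ when $R_i$ is a cycle, and the total surplus plus $1$ when $R_i$ is a path. Each path has two $p$-players of surplus $1$. So if $a=24$, the three paths contribute $3$ each and the cycles contribute $0$, as required.

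Now let $a<24$. For empty $i$ and nonempty $j$, transfer the surplus $\min\{2,n_j\}$ of $z_{ij}$ from $A_i$ to $A_j$. This shows that
\[
\sum_iA_i\ge\sum_{j\text{ nonempty}}A_j^+,\qquad\text{where }A_j^+=A_j+a\min\{2,n_j\}.
\]
\begin{itemize}
\item Let $n_j\ge2$. Split the away residents of $j$ into maximal runs along the cycle or path. A run of $\ell$ players meets at most $\ell+1$ edges of $R_j$, so it contributes at least its total surplus minus $1$ to $A_j$. At most $a$ residents of $j$ have zero surplus. Hence $A_j\ge-a$ and $A_j^+\ge a$.
\item Let $n_j=1$. Exactly $23-a$ residents of $j$ have a nonempty target, and at most one of them is at home. So the total surplus is at least $22-a$. Also $\lambda_j\le|R_j|$, which is one more than the number of away residents. Hence $A_j\ge21-a$ and $A_j^+\ge21$.
\end{itemize}
All the terms $A_j^+$ are thus nonnegative. If some $n_j=1$, their sum is at least $21$. Otherwise $0<a<24$, and their sum is at least $a(24-a)\ge23$.

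\smallskip
\noindent\emph{Step 4: conclusion.} Let $\tau$ be optimal, so that $M_F(\tau)\le M_0$. By \eqref{eq:AB} and Steps 2 and 3, we have $n_j\ge2$ for all $j$. Then an away $z$-player has charge $3$ and meets two edges of its cycle or path, and an away $p$-player has charge $2$ and meets one. So $A_i$ is at least the number of away residents of $i$. By Step 2 with $c=3$, we have $B_\nu\ge1$ whenever $h_\nu<3$. It follows from \eqref{eq:AB} that nobody is away.

A floater in an inner or middle color now accounts for at least $4$ instead of $3$, which would give $M_F(\tau)>M_0$. The same happens if a free color holds $\ell\notin\{3,4\}$ floaters, since then $\binom\ell2>3\ell-6$. Thus the $3f+2$ floaters occupy the $f$ free colors in groups of three or four, and $\tau$ is standard. \qed

\end{document}
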